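# The Price of Consistency in Synchronization and Distributed Estimation over Lossy Links without Reliable Acknowledgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Mo and Ishii synchronize unstable stochastic linear agents under a consistency condition, which in their distributed estimator makes the local estimates average exactly to the Kalman estimate. This paper asks what consistency costs when the two directions of each link lose packets independently, with equal probability, and senders are not told. For nondegenerate Gaussian noise, we show that no protocol combines exact consistency with bounded error, except in estimation problems that need no communication. If consistency may fail with probability $\varepsilon$, the least mean square estimation error is $\varepsilon^{-2\min\{1,\alpha\}+o(1)}$, where $\alpha$ is an explicit maximum over the cuts of the network. This holds whenever a stable estimator exists and either the loss probabilities are at most $1/2$ or the graph is a tree. The optimal exponent for synchronization is found under a minimum-cut condition. Finally, we give a loss threshold, sharp on trees, above which the average of every stable estimator stays a fixed mean square distance from the Kalman estimate.

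## 1. Introduction

Synchronization protocols for multi-agent systems usually let neighbors apply equal and opposite inputs, so that the network average is undisturbed. Yan, Mo and Ishii (2022a) call this property *consistency*. Building on You and Xie (2011), they obtain it together with bounded disagreement for unstable agents with event-based communication and correlated noises. Through a decomposition of the Kalman filter (Mo and Garone, 2016), consistency yields local estimates whose average is the centralized Kalman estimate at every instant. Yan, Mo and Ishii (2022b) reduce the message size of this estimator. Yan et al. (2021) allow random link failures, using inputs that cancel when both directions of a link fail together.

On the other hand, a packet may be lost in one direction only, without the sender's knowledge. Fagnani and Zampieri (2009) estimate the resulting bias of linear consensus algorithms, and Hadjicostis et al. (2016) recover a static average asymptotically by exchanging running sums. For unstable processes, Sinopoli et al. (2004) and Gupta et al. (2009) study when estimation over erasure links is stable, with no requirement on the average. In distributed computing, certain agreement over such links is impossible (Gray, 1978), and the best approximate agreement on a fixed input is studied by Varghese and Lynch (1996) and Fraigniaud et al. (2025). To our knowledge, it has not been asked how nearly consistent a network can be while it follows an unstable process.

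This paper studies that question for arbitrary protocols, including nonlinear, randomized and event-triggered ones. The conflict is that agents can agree reliably only on old data, while instability makes old data inaccurate. We first determine the resulting trade-off for synchronization, under a minimum-cut condition.

We then turn to estimation, where sensors can also coordinate through their correlated measurements. Consider two unequally accurate sensors that observe a scalar plant with pole $\rho>1$ and share a link with loss probability $p\le 1/2$.

- Consistency with probability $1-\varepsilon$ costs an error $\varepsilon^{-2\ln\rho/\ln(1/p)+o(1)}$ if $p<1/\rho$.
- For $p\ge1/\rho$ the cost is $\varepsilon^{-2+o(1)}$, and this is attained without communication.
- The mean square inconsistency can be made arbitrarily small if $p<2/(1+\rho^2)$, and cannot if $p>2/(1+\rho^2)$.

Both thresholds differ from the familiar threshold $1/\rho^2$ of remote estimation. Theorems 2 and 3 give the network versions.

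## 2. Problem Formulation

Consider $m\geq2$ agents
$$\eta_i(k+1)=S\eta_i(k)+Bu_i(k)+L_iz_i(k),\tag{1}$$
with state $\eta_i\in\mathbb R^n$, scalar input $u_i$ and scalar noise $z_i$. Each agent observes its own state. A bar denotes an average over the agents.

**Assumption 1.** The pair $(S,B)$ is controllable and $S$ has spectral radius $\rho\ge1$. The initial states and noises have uniformly bounded second moments and may be correlated.

Following Yan, Mo and Ishii (2022a), we consider two requirements.

1. **Consistency:** $\sum_iu_i(k)=0$, so that $\bar\eta$ is driven by the noises alone.
2. **Consensus:** $D\triangleq\limsup_k\max_i\mathbb E\|\eta_i(k)-\bar\eta(k)\|^2<\infty$.

A protocol is *$\varepsilon$-consistent* if $\limsup_k\Pr(\sum_iu_i(k)\ne0)\le\varepsilon$.

### 2.1 Lossy communication and admissible strategies

The network is a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. At time $k$, the agents make their observations, exchange one round of packets, and then choose their inputs or estimates.

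The packet from $j$ to $i$ is delivered if $\gamma_{ij}(k)=1$ and lost if $\gamma_{ij}(k)=0$, where
$$\Pr(\gamma_{ij}(k)=0)=p_{ij}=p_{ji}\in(0,1).$$
These variables are independent across ordered pairs and independent of everything that precedes round $k$. Only the receiver observes $\gamma_{ij}(k)$.

A *protocol* specifies packets and decisions as measurable functions of each agent's information and of a shared independent random seed. Packet size and memory are unlimited, and agents may stay silent. Acknowledgments may be sent, but they travel over the same lossy links.

A *cut* is a nonempty proper subset $U\subset\mathcal V$. Let $p_U$ be the product of the $p_{ij}$ over the edges between $U$ and $U^c$, and let $p_*=\max_Up_U$. If all $p_{ij}=p$, then $p_*$ is $p$ raised to the edge connectivity. We also define
$$d_0(a)=\mathbf 1\{a\ne0\},\qquad \pi_0(p)=\min\{p,\;p^2+(1-p)^2\},$$
$$d_2(a)=\|a\|^2,\qquad \pi_2(p)=\frac p{2-p}.$$
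Note that $\pi_0(p)=p$ for $p\le1/2$.

The symbols $\lesssim$ and $\gtrsim$ hide positive constants that do not depend on time indices, delays or $\varepsilon$. In lower bounds they do not depend on the protocol either. Terms $o(1)$ refer to $\varepsilon\to0$.

## 3. Performance Analysis

Consistency forces the two sides of every cut to agree on the net transfer between them. The first lemma shows that a quantity on which they agree depends only weakly on recent packets. The factor $\pi_0$ also appears in the two-process agreement problem of Fraigniaud et al. (2025).

**Lemma 1 (cut lemma).** Suppose the noises and initial states are independent of the losses and unaffected by the protocol. Fix a cut $U$ and a time $k$. Let the vectors $\phi$ and $\psi$ be functions of the information at time $k$ of $U$ and $U^c$, respectively. For $0\le t\le k+1$, let $\phi_t,\psi_t$ be their values when every packet crossing the cut in rounds $k-t+1,\dots,k$ is lost and all other randomness is unchanged. Then, for $q\in\{0,2\}$,
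$$\mathbb E\,d_q(\phi-\phi_t)+\mathbb E\,d_q(\phi-\psi_t)\lesssim\pi_q(p_U)^{-t}\,\mathbb E\,d_q(\phi-\psi).$$

*Proof.* Put $p=p_U$ and $e_t=\mathbb E\,d_q(\phi_t-\psi_t)$. Fix $t\le k$ and condition on all randomness except the losses across the cut in round $k-t$. Then $\phi_{t+1}$ and $\psi_{t+1}$ are constants.

The packets of that round are composed beforehand, and nothing crosses the cut later. Hence $\phi_t$ depends only on the links entering $U$, and $\psi_t$ only on those leaving $U$, so the two are independent. With probability $p$ all entering links fail, in which case $\phi_t=\phi_{t+1}$. Likewise, with probability $p$ all leaving links fail, in which case $\psi_t=\psi_{t+1}$.

Let $f$ and $g$ be independent, with the laws of $\phi_t$ and $\psi_t$ given the respective complementary events. Set
$$a_1=\phi_{t+1}-g,\qquad a_2=g-f,\qquad a_3=f-\psi_{t+1},$$
whose sum is $a=\phi_{t+1}-\psi_{t+1}$. The conditional mean of $d_q(\phi_t-\psi_t)$ is
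$$p^2d_q(a)+\mathbb E\big[p(1-p)\big(d_q(a_1)+d_q(a_3)\big)+(1-p)^2d_q(a_2)\big].\tag{2}$$

For $q=0$, the bracket is at least $\min\{p(1-p),(1-p)^2\}d_0(a)$. For $q=2$, the Cauchy–Schwarz inequality bounds it below by
$$\Big(\frac2{p(1-p)}+\frac1{(1-p)^2}\Big)^{-1}\|a\|^2=\frac{p(1-p)^2}{2-p}\|a\|^2 .$$
In both cases (2) is at least $\pi_q(p)d_q(a)$. Thus $e_t\ge\pi_q(p)e_{t+1}$, and $e_t\le\pi_q(p)^{-t}e_0$.

Since $f-\phi_{t+1}=-(a_1+a_2)$, expression (2) also gives $\mathbb E\,d_q(\phi_t-\phi_{t+1})\lesssim e_t$. Add these increments, by the union bound if $q=0$ and by Minkowski's inequality if $q=2$. The sum is geometric, which bounds the term with $\phi-\phi_t$. The bound on $e_t$ then handles $\phi-\psi_t$. $\square$

Our constructions use *flooding*, in which every agent that holds a datum resends it in every round. The following estimate is essentially that of Gupta et al. (2009).

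**Lemma 2.** Let $p(i,j)$ be the largest $p_U$ among the cuts separating $i$ from $j$. A datum flooded by $j$ fails to reach $i$ within $t$ rounds with probability $\lesssim(1+t)^mp(i,j)^t$.

*Proof.* The informed set only grows, so it has at most $(1+t)^m$ possible histories. In each history it is unchanged in at least $t-m$ rounds. While it excludes $i$, it stays unchanged with conditional probability at most $p(i,j)$. $\square$

We can now state the result on synchronization.

**Theorem 1.** Let Assumption 1 hold.

1. Suppose each $(S,L_i)$ is controllable and the $z_i(k)$ are independent standard Gaussians, independent of the initial states and losses. Then no $0$-consistent protocol has $D<\infty$. If $\rho>1$, every $\varepsilon$-consistent protocol with $\varepsilon$ sufficiently small has
$$D\gtrsim\varepsilon^{-2\ln\rho/\ln(1/\pi_0(p_*))}.$$
2. If $\rho^2p_*<1$, there are $\varepsilon$-consistent protocols that, for all noises in Assumption 1, achieve
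$$D\le\varepsilon^{-2\ln\rho/\ln(1/p_*)+o(1)}.$$

The exponent is therefore optimal when $\rho^2p_*<1$ and $p_*\le1/2$.

*Proof.* (1) Choose $U$ with $p_U=p_*$ and put $\pi=\pi_0(p_*)$. Let
$$\phi(k)=\sum_{i\in U}u_i(k),\qquad\psi(k)=-\sum_{i\notin U}u_i(k).$$
Take $\varepsilon>0$, and take $k_0$ so large that $\Pr(\phi(k)\neq\psi(k))\le2\varepsilon$ for all $k\ge k_0$.

Let $\psi^*(k)$ be the value of $\psi(k)$ when the cut is blocked from round $k_0$ on. It does not depend on $z_i(s)$ for $i\in U$ and $s\ge k_0$. By Lemma 1, the event
$$\Omega=\{\phi(k)=\psi(k)=\psi^*(k)\text{ for }k_0\le k<k_0+T\}$$
fails with probability $\lesssim\varepsilon\pi^{-T}$. Hence $\Pr(\Omega)\ge1/2$ for some $T=\ln(1/\varepsilon)/\ln(1/\pi)-O(1)$.

Let $\delta$ be the average state of $U$ minus that of $U^c$. The control enters its dynamics through $B(\phi/|U|+\psi/|U^c|)$. So on $\Omega$ we have $\delta(k_0+T)=X+Y$, where
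$$X=\frac1{|U|}\sum_{i\in U}\sum_{t<T}S^tL_iz_i(k_0+T-1-t)$$
and $Y$, formed with $\psi^*$ in place of $\phi$ and $\psi$, is independent of $X$.

Let $\sigma^2$ be the largest eigenvalue of $\operatorname{cov}X$. The bound on the Gaussian density gives $\Pr(\|X+Y\|\le\sigma/4)<1/4$, so $\mathbb E\|\delta(k_0+T)\|^2\ge\sigma^2/64$. Controllability gives $\sum_{t=s}^{s+n-1}\|S^tL_i\|^2\gtrsim\|S^s\|^2\ge\rho^{2s}$. Letting $k_0\to\infty$, we obtain
$$D\gtrsim\sum_{s=0}^{T-n}\rho^{2s}.$$
This is the stated bound. A $0$-consistent protocol is $\varepsilon$-consistent for every $\varepsilon>0$, so it has $D=\infty$.

(2) Put $\omega_i(0)=\eta_i(0)$, $\omega_i(s)=L_iz_i(s-1)$ for $s\ge1$, and $\omega_i(s)=0$ for $s<0$. Agent $i$ learns $\omega_i(s)$ from (1) at time $s$ and floods it. The undisturbed average is $\eta^\circ(k)=\sum_{t\ge0}S^t\bar\omega(k-t)$.

Let $I_{ij}(k,t)$ indicate that $i$ knows $\omega_j(k-t)$ after round $k$. Choose $\Gamma$ with $S-B\Gamma$ nilpotent, fix a delay $T$, and apply $u_i=\Gamma(r_i-\eta_i)$, where
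$$r_i(k)=\sum_{t<T}S^t\omega_i(k-t)+\frac1m\sum_j\sum_{t\ge T}I_{ij}(k,t)S^t\omega_j(k-t).$$
The deviation $e_i=\eta_i-\eta^\circ$ obeys
$$e_i(k+1)=(S-B\Gamma)e_i(k)+B\Gamma\big(r_i(k)-\eta^\circ(k)\big)+\omega_i(k+1)-\bar\omega(k+1).\tag{3}$$

If all the indicators with $t\ge T$ equal one, then $\bar r(k)=\eta^\circ(k)$. If this happens at times $k-n,\dots,k$, averaging (3) gives $\bar\eta(k)=\eta^\circ(k)$, and hence $\sum_iu_i(k)=0$. By Lemma 2, consistency therefore fails with probability $\lesssim(1+T)^mp_*^T$.

The indicator $I_{ij}(k,t)$ depends only on rounds $k-t,\dots,k$, so it is independent of $\omega_j(k-t)$. Since $\rho^2p_*<1$,
$$\|r_i(k)-\eta^\circ(k)\|_{L^2}\lesssim\sum_{t<T}\|S^t\|+\sum_{t\ge T}\|S^t\|\sqrt{(1+t)^mp_*^t}\lesssim(1+T)^n\rho^T.$$
By (3), $D\lesssim(1+T)^{2n}\rho^{2T}$. A suitable $T=(1+o(1))\ln(1/\varepsilon)/\ln(1/p_*)$ gives the claim. $\square$

## 4. Application to Distributed State Estimation

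Consider the plant and sensors
$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k),$$
with $x\in\mathbb R^n$ and scalar $y_i$, and write the stacked measurements as $y=Cx+v$.

**Assumption 2.** The pair $(A,C)$ is observable. The vectors $x(0)\sim\mathcal N(0,\Sigma)$, $w(k)\sim\mathcal N(0,Q)$ and $v(k)\sim\mathcal N(0,R)$ are mutually independent and independent of the losses. The matrices $\Sigma,Q,R$ are positive definite.

This assumption is in force throughout the section. The eigenvalues of $A$ are unrestricted, and $R$ need not be diagonal.

### 4.1 The benchmark: Kalman filter

Let $K=[K_1,\dots,K_m]$ be the steady-state Kalman gain. Then $A_K=A-KCA$ is Schur stable, and
$$\hat x(k+1)=A_K\hat x(k)+Ky(k+1),\qquad\hat x(0)=0.$$

An *estimator* is a protocol in which sensor $i$ outputs $\breve x_i(k)$. Its error and its inconsistencies are
$$D=\limsup_k\max_i\mathbb E\|\breve x_i(k)-x(k)\|^2,\qquad J_q=\limsup_k\mathbb E\,d_q\Big(\frac1m\sum_i\breve x_i(k)-\hat x(k)\Big).$$
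Thus $J_0$ is the probability that the average misses the Kalman estimate, and $J_2$ is the mean square distance between them.

An estimator is *stable* if $D<\infty$. Let $D_q(\varepsilon)$ be the infimum of $D$ subject to $J_q\le\varepsilon$. It is at least the error of the optimal centralized filter, which is positive.

Our upper bounds use the following assumption, without which $D_q\equiv\infty$.

**Assumption 3.** Some stable estimator $\tilde x_i(k)$ exists. It need not be consistent in any sense.

This holds for all loss probabilities if each $(A,C_i)$ is detectable. By Lemma 2 it also holds if $\rho(A)^2p_*<1$: the sensors flood their measurements, and each predicts from the latest Kalman estimate that it can compute.

### 4.2 A nearly consistent distributed implementation

#### Phase I: Local filters and their imbalance

As in Mo and Garone (2016) and Yan et al. (2021), sensor $i$ runs
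$$\xi_i(k+1)=A_K\xi_i(k)+K_iy_i(k+1),\qquad\xi_i(0)=0,\tag{4}$$
so that $\hat x=\sum_i\xi_i$.

Let $\Pi_r$ be the spectral projection of $A$ for the eigenvalues of modulus $r$, and let $\Pi=\sum_{r\ge1}\Pi_r$. Since $A_K$ is Schur stable, the Sylvester equation
$$G_iA=A_KG_i+K_iC_iA\Pi,\qquad G_i=G_i\Pi,\tag{5}$$
has a unique solution. Define the *imbalances* $\Delta_i=mG_i-\Pi$ and $\Delta_U=\sum_{i\in U}\Delta_i$.

**Lemma 3.** We have $\sum_i\Delta_i=0$, and $m\xi_i(k)-x(k)-\Delta_ix(k)$ is bounded in $L^2$.

*Proof.* The matrix $\Pi$ solves the sum of the equations (5), so $\sum_iG_i=\Pi$. The vector $\zeta_i=\xi_i-G_ix$ satisfies
$$\zeta_i(k+1)=A_K\zeta_i(k)+K_iC_iA(I-\Pi)x(k)+(K_iC_i-G_i)w(k)+K_iv_i(k+1).$$
The stable part $(I-\Pi)x$ is bounded in $L^2$, and hence so is $\zeta_i$. The vector in the statement equals $m\zeta_i-(I-\Pi)x$. $\square$

Call a cut *unbalanced* if $\Delta_U\ne0$. For such a cut, let $\rho_U$ be the largest $r$ with $\Delta_U\Pi_r\ne0$, so that $\|\Delta_UA^t\|\lesssim(1+t)^n\rho_U^t$. Define
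$$\alpha_q=\max_{U\text{ unbalanced}}\frac{\ln\rho_U}{\ln(1/\pi_q(p_U))},\qquad q\in\{0,2\}.\tag{6}$$

**Remark 1.** If $Ah=\lambda h$ with $|\lambda|\ge1$, then $G_ih=\lambda(\lambda I-A_K)^{-1}K_iC_ih$. A sensor that does not see this mode has $\Delta_ih=-h$, so it forms an unbalanced cut. For a scalar unstable plant with diagonal $R$, a cut is balanced only if it holds exactly the fraction $|U|/m$ of the total information $\sum_iC_i^2/R_{ii}$.

#### Phase II: Cancelling the imbalance by delayed agreement

By Lemma 3, sensor $i$ must subtract an estimate of $\Delta_ix$ from $m\xi_i$. Consistency requires these corrections to sum to zero, so we split them into pairwise transfers.

We use the theorem of Gomory and Hu (1961). For any positive edge weights, there is a tree $\mathcal T$ on $\mathcal V$ such that deleting an edge $\{i,j\}$ of $\mathcal T$ splits $\mathcal V$ into the sides of a minimum $i$–$j$ cut of $\mathcal G$. Apply this with the weights $\ln(1/p_{ij})$, taking $\mathcal T=\mathcal G$ if $\mathcal G$ is a tree. Let $U_{ij}$ be the side containing $i$. Then
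$$p(i,j)=p_{U_{ij}},\qquad\Delta_{U_{ji}}=-\Delta_{U_{ij}},\qquad\Delta_i=\sum_{j:\{i,j\}\in\mathcal T}\Delta_{U_{ij}}.\tag{7}$$
The last identity holds because the sets $U_{ji}$ partition $\mathcal V\setminus\{i\}$. Edges with balanced cuts contribute nothing and are ignored below.

The two ends of an edge of $\mathcal T$ hold values $\chi_{ij}$ and $\chi_{ji}$. They try to agree by one of two routines.

- **(a)** One end floods its value, and the other adopts it on arrival.
- **(b)** If $\mathcal G$ is a tree, both ends send their current values in every round. On reception, $\chi_{ij}\leftarrow\chi_{ij}+\beta(\chi_{ji}-\chi_{ij})$, where $\beta\in(0,1]$.

**Algorithm 1** (sensor $i$, output at time $k$, with delays $T_{ij}=T_{ji}$).

1. Run the local filter (4) and the estimator $\tilde x_i$ of Assumption 3.
2. For each $\{i,j\}\in\mathcal T$, start from $\chi_{ij}=\tilde x_i(k-T_{ij})$ and run routine (a) or (b) in rounds $k-T_{ij}+1,\dots,k$. Instances for different $k$ run in parallel. If $k<T_{ij}$, use $\chi_{ij}=0$.
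3. Output
$$\breve x_i(k)=m\xi_i(k)-\sum_{j:\{i,j\}\in\mathcal T}\Delta_{U_{ij}}A^{T_{ij}}\chi_{ij}.$$

### 4.3 Performance limits of local estimators

We first bound the performance of Algorithm 1. For an edge $e=\{i,j\}$ of $\mathcal T$, write $T_e,\rho_e,p_e$ for $T_{ij},\rho_{U_{ij}},p_{U_{ij}}$.

**Lemma 4.** Let Assumption 3 hold. Suppose that either $q=0$ and $p_*\le1/2$, or $q\in\{0,2\}$ and $\mathcal G$ is a tree. Then the routines can be chosen so that
$$D\lesssim\sum_e(1+T_e)^{2n+2}\rho_e^{2T_e},\qquad J_q\lesssim\sum_e(1+T_e)^{m+2n}\big(\rho_e^q\,\pi_q(p_e)\big)^{T_e}.$$

*Proof.* Fix an edge and write $T=T_e$ and $p=p_e$. In both routines $\chi_{ij}$ remains a convex combination of the two starting values. Hence $\chi_{ij}-x(k-T)$ is bounded in $L^2$ for large $k$, uniformly in $T$, and
$$\big\|\Delta_{U_{ij}}\big(x(k)-A^T\chi_{ij}\big)\big\|_{L^2}\lesssim\sum_{t\le T}\|\Delta_{U_{ij}}A^t\|\lesssim(1+T)^{n+1}\rho_e^T.$$
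Lemma 3 and (7) now give the bound on $D$.

By (7),
$$\sum_i\breve x_i(k)-m\hat x(k)=-\sum_{\{i,j\}\in\mathcal T}\Delta_{U_{ij}}A^{T_{ij}}(\chi_{ij}-\chi_{ji}).\tag{8}$$
Each routine multiplies the starting difference by a scalar $\Theta$. This scalar depends only on the losses in the last $T$ rounds, so it is independent of that difference.

In routine (a), $\Theta\in\{0,1\}$ and $\Pr(\Theta\neq0)\lesssim(1+T)^mp^T$, by Lemma 2 and (7).

In routine (b), $\Theta$ is a product of $T$ independent factors $1-\beta(\gamma_{ij}+\gamma_{ji})$. With $\beta=1$, each factor is nonzero with probability $p^2+(1-p)^2$. This is the value-swapping rule of Fraigniaud et al. (2025). With $\beta=1/(2-p)$, each factor has second moment $p/(2-p)$.

In every case of the lemma, one of these choices gives $\mathbb E\,d_q(\Theta)\lesssim(1+T)^m\pi_q(p)^T$. Substituting into (8) bounds $J_q$. $\square$

The lower bound of Theorem 1 does not carry over to estimation, because both sides of a blocked cut may keep observing $x$. We instead combine Lemma 1 with the Gaussian integration by parts that underlies the van Trees inequality (Gill and Levit, 1995). An accurate transfer must respond to the measurement noise, and Lemma 1 limits that response.

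**Lemma 5.** Let $U$ be an unbalanced cut with $\rho_U>1$, and put $b_t=(1+t)^n\rho_U^{-t}$ and $\pi=\pi_q(p_U)$. Let $\varepsilon>0$ and fix $\vartheta\in(0,1)$. Every stable estimator with $J_q\le\varepsilon$ satisfies
$$(1+D)^{-1/2}\lesssim\sum_{t\ge0}b_t(\varepsilon\pi^{-t})^\vartheta\qquad\text{if }q=0,\tag{9}$$
$$1\lesssim\sum_{t\ge0}b_t\min\{1+D,\ \varepsilon\pi^{-t}\}^{1/2}\qquad\text{if }q=2.\tag{10}$$

*Proof.* At a large time $k$, let
$$\phi=\sum_{i\in U}(\breve x_i-m\xi_i),\qquad\psi=-\sum_{i\notin U}(\breve x_i-m\xi_i).\tag{11}$$
Then $\phi-\psi=\sum_i\breve x_i-m\hat x$, so $\mathbb E\,d_q(\phi-\psi)\lesssim\varepsilon$.

Choose $h$ in the range of $\Pi_{\rho_U}$ and a vector $a$ with $a^\top\Delta_Uh=1$. Put $h_t=A^{-t}h$, inverting $A$ on that range, so that $\|h_t\|\lesssim b_t$. By Lemma 3, the variable
$$Z=a^\top\big(\phi+\Delta_Ux(k)\big)$$
satisfies $\mathbb EZ^2\le M$, where $M$ is a constant multiple of $1+D$.

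For $s\in\mathbb R$, consider the shift
$$x(0)\mapsto x(0)+sh_k,\qquad v(k-t)\mapsto v(k-t)-sCh_t\quad(0\le t\le k).$$
It adds $sh_t$ to $x(k-t)$ and leaves all measurements up to time $k$ unchanged. Therefore it fixes $\phi$ and sends $Z$ to $Z+s$. Differentiating the Gaussian density at $s=0$ gives, for smooth $g$ with bounded derivative,
$$\mathbb Eg'(Z)=\mathbb E\big[g(Z)h_k^\top\Sigma^{-1}x(0)\big]-\sum_{t=0}^k\sum_{i=1}^m(C_ih_t)\,\mathbb E[g(Z)\nu_{i,t}].\tag{12}$$
Here $\nu_{i,t}$ is the $i$th entry of $R^{-1}v(k-t)$. The first term on the right tends to zero as $k\to\infty$, because $h_k\to0$.

Since $\operatorname{cov}(R^{-1}v,v)=I$, the centered Gaussian $\nu_{i,t}$ is independent of all the underlying randomness other than $v_i(k-t)$. Define $Z_{i,t}$ by replacing $\phi$ in $Z$ with $\psi_{t+1}$ if $i\in U$, and with $\phi_{t+1}$ if $i\notin U$. In that execution $v_i(k-t)$ cannot affect the other side of the cut, so $Z_{i,t}$ is independent of $\nu_{i,t}$. Together with Lemma 1, this gives
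$$\mathbb E[g(Z)\nu_{i,t}]=\mathbb E\big[(g(Z)-g(Z_{i,t}))\nu_{i,t}\big],\qquad\mathbb E\,d_q(Z-Z_{i,t})\lesssim\varepsilon\pi^{-t}.\tag{13}$$

For $q=0$, take $g(z)=\sin(z/\sqrt M)$. The inequality $\cos u\ge1-u^2/2$ gives $\mathbb Eg'(Z)\ge1/(2\sqrt M)$. By (13) and Hölder's inequality,
$$|\mathbb E[g(Z)\nu_{i,t}]|\le2\,\mathbb E\big[|\nu_{i,t}|\mathbf 1\{Z\ne Z_{i,t}\}\big]\lesssim(\varepsilon\pi^{-t})^\vartheta.$$
Letting $k\to\infty$ in (12) proves (9).

For $q=2$, take $g(z)=z$. The Cauchy–Schwarz inequality gives $|\mathbb E[Z\nu_{i,t}]|\lesssim\sqrt M$ directly, and $|\mathbb E[Z\nu_{i,t}]|\lesssim(\varepsilon\pi^{-t})^{1/2}$ through (13). Then (12) proves (10). $\square$

The main result determines the cost of reproducing the Kalman estimate with high probability.

**Theorem 2.** Let Assumption 2 hold.

1. A stable estimator with $\frac1m\sum_i\breve x_i(k)=\hat x(k)$ almost surely for all $k$ exists if and only if no cut is unbalanced. In that case no communication is needed.
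2. If some cut is unbalanced, then on every graph
$$D_0(\varepsilon)\ge\varepsilon^{-2\min\{1,\alpha_0\}+o(1)}.$$
3. Suppose some cut is unbalanced and Assumption 3 holds. If $p_*\le1/2$, or $\mathcal G$ is a tree, or $\alpha_0\ge1$, then
$$D_0(\varepsilon)=\varepsilon^{-2\min\{1,\alpha_0\}+o(1)}.$$

*Proof.* (1) If all $\Delta_i=0$, take $\breve x_i=m\xi_i$ and apply Lemma 3.

Conversely, let $U$ be unbalanced and suppose the estimator is exactly consistent. Lemma 1 applied to (11) gives $\phi=\phi_{k+1}=\psi_{k+1}$ almost surely. Given the seed and the losses, $\phi_{k+1}$ depends only on the measurements of $U$, and $\psi_{k+1}$ only on those of $U^c$. The measurements have a positive joint density because $R>0$, so both functions are almost everywhere constant by Fubini's theorem. Hence $\phi$ is independent of $x(k)$, and
$$\mathbb E\|\phi+\Delta_Ux(k)\|^2\ge\lambda_{\min}(Q)\sum_{t<k}\|\Delta_UA^t\|^2.$$
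Since $\Delta_U=\Delta_U\Pi\neq0$, the terms of this sum do not tend to zero. By Lemma 3, the estimator is not stable.

(2) There is nothing to prove if $\alpha_0=0$. Otherwise, take a cut attaining (6). For every $\vartheta\in(0,\min\{1,\alpha_0\})$, the series $\sum_tb_t\pi^{-\vartheta t}$ converges. So (9) gives $1+D\gtrsim\varepsilon^{-2\vartheta}$.

(3) If $p_*\le1/2$ or $\mathcal G$ is a tree, apply Lemma 4 with
$$T_e=\Big\lceil\frac{(1+\tau)\ln(1/\varepsilon)}{\ln(1/\pi_0(p_e))}\Big\rceil,\qquad\tau>0.$$
For small $\varepsilon$ this gives $J_0\le\varepsilon$ and $D\le\varepsilon^{-2(1+\tau)\alpha_0+o(1)}$, and $\tau$ is arbitrary.

It remains to show that $D_0(\varepsilon)\lesssim\varepsilon^{-2}$ on every graph. We use the standard device of a randomly shifted grid. Let $\mathcal Q$ round to the nearest point of $\ell\mathbb Z^n+\varsigma$, where $\varsigma$ is uniform on $[0,\ell)^n$, shared by all sensors and independent of everything else. Set
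$$\breve x_i=m\xi_i-\Delta_i\mathcal Q(\tilde x_i).\tag{14}$$
By Lemma 3, $D\lesssim1+\ell^2$, and the average equals $\hat x$ whenever all the $\mathcal Q(\tilde x_i)$ coincide. Two points $a,b$ are rounded differently with probability at most $\|a-b\|_1/\ell$. Hence $J_0\lesssim1/\ell$, and we take $\ell$ proportional to $1/\varepsilon$. $\square$

**Remark 2.** If every $(A,C_i)$ is detectable, (14) can be run without sending any packet. When $\alpha_0\ge1$, no amount of communication improves its exponent.

Rounding makes inconsistency rare, but large when it occurs. In mean square, there is a threshold beyond which accepting a larger error no longer helps.

**Theorem 3.** Let Assumption 2 hold, and suppose some cut is unbalanced.

1. If $p_U>2/(1+\rho_U^2)$ for some unbalanced cut, there is $\varepsilon_0>0$ such that every stable estimator has $J_2\ge\varepsilon_0$, however large its error.
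2. Suppose $\mathcal G$ is a tree, Assumption 3 holds, and $p_U<2/(1+\rho_U^2)$ for every unbalanced cut. Then $\alpha_2<1/2$ and
$$D_2(\varepsilon)=\varepsilon^{-2\alpha_2/(1-2\alpha_2)+o(1)}.$$

*Proof.* (1) The hypothesis says that $\rho_U^2\pi_2(p_U)>1$. Then $\rho_U>1$ and $\sum_tb_t\pi^{-t/2}$ converges. So (10) gives $1\lesssim\sqrt\varepsilon$, with a constant independent of $D$.

(2) Now $\rho_U^2\pi_2(p_U)<1$ for all unbalanced cuts, which means $\alpha_2<1/2$.

The lower bound is trivial if $\alpha_2=0$. Otherwise, take a cut attaining (6) and let $0<\vartheta<2\alpha_2$. Bound the minimum in (10) by $(1+D)^{1-\vartheta}(\varepsilon\pi^{-t})^\vartheta$. The series $\sum_tb_t\pi^{-\vartheta t/2}$ converges, so $1+D\gtrsim\varepsilon^{-\vartheta/(1-\vartheta)}$. Let $\vartheta\uparrow2\alpha_2$.

For the upper bound, apply Lemma 4 with
$$T_e=\Big\lceil\frac{(1+\tau)\ln(1/\varepsilon)}{\ln(1/\pi_2(p_e))-2\ln\rho_e}\Big\rceil,\qquad\tau>0.$$
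For small $\varepsilon$ this gives $J_2\le\varepsilon$ and $D\le\varepsilon^{-2(1+\tau)\alpha_2/(1-2\alpha_2)+o(1)}$. Let $\tau\downarrow0$. $\square$

## 5. Numerical Example

The values below are evaluated from Theorems 2 and 3.

First take the four-sensor ring of Yan, Mo and Ishii (2022a), with $A=\operatorname{diag}(0.9,1.1)$ and a common loss probability $p\le1/2$. Here $p_*=p^2$ and $1.21p_*<1$, so Assumption 3 holds. Sensor 1 does not see the unstable mode, so $\{1\}$ is an unbalanced minimum cut. Exact consistency with bounded error is therefore impossible for every $p>0$, and
$$D_0(\varepsilon)=\varepsilon^{-\ln1.1/\ln(1/p)+o(1)}.$$
The exponent is $0.041$ at $p=0.1$ and $0.138$ at $p=0.5$.

Next take two linked sensors with $A=3$, $C_1=C_2=1$, $Q=1$ and $R=\operatorname{diag}(1,2)$. Each sensor can estimate the state alone, but $\Delta_1=1/3\neq0$.

| Loss probability $p$ | 0.05 | 0.10 | 0.15 | 0.25 | $\ge1/3$ |
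|---|---|---|---|---|---|
| Exponent of $1/\varepsilon$ in $D_0$ | 0.73 | 0.95 | 1.16 | 1.58 | 2 |
| Exponent of $1/\varepsilon$ in $D_2$ | 1.50 | 2.94 | 6.97 | infeasible | infeasible |

Arbitrarily small mean square inconsistency is attainable for all $p<1/5$, although remote estimation over the same link is unstable for $p>1/9$.

## 6. Conclusion

We have studied the consistency condition on links that lose packets without the sender's knowledge. Under nondegenerate Gaussian noise, exact consistency is incompatible with stability unless no communication is needed. Under the conditions of Theorems 1–3, approximate consistency has a power-law cost whose exponent is determined by the cuts of the network.

The lower bounds hold on every graph, but we have not matched them in all cases. The open cases are:

- synchronization with $\rho^2p_*\ge1$ or $p_*>1/2$;
- the exponent of $D_0$ on graphs with cycles when $p_*>1/2$ and $\alpha_0<1$;
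- the mean square problem on graphs with cycles, and at the threshold itself.
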